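\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title{\bf A short proof of the convergence rates for non-iterative graphical model estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The constrained Cholesky approach (CCA) of Khare, Rahman, Rajaratnam and Zhou estimates a precision matrix with prescribed zeros without iterating. Its main guarantee is a high-dimensional convergence rate in operator norm. The original proof combines a likelihood expansion, a covering argument, perturbation bounds for matrix inverses, and an induction over fill-in entries. We give a short proof that keeps only the induction. It rests on two observations. First, the sample and population versions of a Cholesky column solve equations of the same form, and subtracting them bounds the error in one line. Second, a count in the filled graph shows that scalar concentration suffices, and that this one bound gives both rates in the theorem. We also show that a constant term, used in the original proof but missing from one printed definition, cannot be omitted.
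\end{abstract}

\section{Introduction}

Undirected graphical models describe dependence among many variables through the zeros of the precision matrix $\Omega=\Sigma^{-1}$. Given $n$ independent observations in $\mathbb{R}^p$ and a graph $G$, one wants a positive definite estimate of $\Omega$ with the zeros that $G$ prescribes. For a general graph the Gaussian maximum likelihood estimator (MLE) is computed iteratively, for instance by proportional fitting \citep{SK}. \citet{KRRZ} proposed a non-iterative alternative, CCA. It computes the Cholesky factor of the MLE for a decomposable cover of $G$, and then resets the fill-in entries to restore the required zeros. Their Theorem 1 gives operator norm rates for both steps as $p$ grows with $n$.

Several related estimators have been analysed. \citet{BL} treat banded Cholesky factors, \citet{BG} and \citet{XKG} treat the MLE in banded and decomposable models, and \citet{RBLZ} treat penalized likelihood estimators. Recent work on estimating Cholesky factors of precision matrices includes \citet{CS}, \citet{ZK} and \citet{DMRGA}. For the CCA theorem itself we know of no proof other than the original one.

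The rate for the first step of CCA involves the minimum of two graph parameters, and the original proof devotes a separate argument to each. In this paper one argument, shorter than either, covers both. The only outside result it uses is Bernstein's inequality for a scalar average. For the second step we follow the induction of \citet{KRRZ} in a condensed form.

One point about the statement needs care. The rate involves a recursively defined function $g^D$. In \citet{KRRZ} the recursion is printed without a constant term that it carries in their proof. We prove the theorem with the recursion used in that proof. We also show that the version as printed follows whenever the printed function has no zeros, and is false in general.

Section \ref{sec:prelim} collects background and Section \ref{sec:cca} recalls the estimator. Section \ref{sec:asymp} states the theorem and compares the two proofs. Supplemental Section A contains the whole proof of the theorem. Supplemental Section B concerns only the misprint.

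\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}_2$ for the Euclidean norm and the operator norm, $M_C$ for the principal submatrix of $M$ on an index set $C$, and $e_1$ for the first coordinate vector. The Cholesky factor of a positive definite $\Omega$ is the lower triangular $L$ with positive diagonal and $LL^T=\Omega$.

\subsection{Cholesky factors and fill-in entries}

Let $G_\sigma$ be a graph whose vertices are numbered $1,\dots,p$ by an ordering $\sigma$, and let $E_\sigma$ be its set of unordered edges. For $j=1,\dots,p$ in turn, join all pairs of current neighbours of $j$ that are larger than $j$. The result is the {\it filled graph}, with edge set $E^D_\sigma$. By construction, each set
$$
C_j=\{j\}\cup\{i>j:(i,j)\in E^D_\sigma\}
$$
is a clique of the filled graph. The positions $(i,j)\in E^D_\sigma\setminus E_\sigma$ with $i>j$ are the {\it fill-in entries}. We list them row by row, from left to right, and denote their number by $c$.

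If the off-diagonal entries of $\Omega$ vanish outside $E_\sigma$, then column $j$ of its Cholesky factor is supported on $C_j$. This follows by induction on $j$ from $L_{ij}L_{jj}=\Omega_{ij}-\sum_{k<j}L_{ik}L_{jk}$, since a non-zero term of the sum puts both $i$ and $j$ in the clique $C_k$.

\subsection{Bernstein's inequality}

Let $\norm{U}_{\psi_2}=\inf\{t>0:E e^{U^2/t^2}\le2\}$. There is an absolute constant $c_0>0$ such that, for i.i.d.\ pairs $(U_k,V_k)$ of real random variables with $\norm{U_1}_{\psi_2},\norm{V_1}_{\psi_2}\le b$,
\begin{equation}\label{bern}
P\left(\Big|\frac1n\sum_{k=1}^nU_kV_k-E[U_1V_1]\Big|>b^2t\right)\le2e^{-c_0nt^2}\qquad(0\le t\le1).
\end{equation}
See \citet[Lemma 2.7.7, Exercise 2.7.10 and Corollary 2.8.3]{V}.

\section{The constrained Cholesky estimator}\label{sec:cca}

Let $S=n^{-1}\sum_{k=1}^n{\bf Y}_k{\bf Y}_k^T$ be the sample covariance matrix of mean zero observations. The estimator of \citet{KRRZ} is built as follows.

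\medskip\noindent
\underline{\bf Step I:} Column $j$ of $\widehat L^D$ is supported on $C_j$. Write $S_{C_j}=\left(\begin{smallmatrix}S_{jj}&s^T\\ s&R\end{smallmatrix}\right)$, assumed positive definite. The entries of the column on $C_j$ form the vector
$$
x=\frac{1}{\sqrt{S_{jj}-s^TR^{-1}s}}\begin{pmatrix}1\\-R^{-1}s\end{pmatrix},
$$
with $x=S_{jj}^{-1/2}$ if $C_j=\{j\}$. Multiplying out gives
\begin{equation}\label{column}
S_{C_j}\,x=e_1/x_1,\qquad x_1>0.
\end{equation}
This description of the columns is well known from sparse approximate inverses and Vecchia approximations; see \citet{KY} and \citet{SKO}.

\medskip\noindent
\underline{\bf Step II:} Start from $\widehat L=\widehat L^D$. At each fill-in entry $(i,j)$, in the listed order, reset
\begin{equation}\label{update}
\widehat L_{ij}=-\frac{1}{\widehat L_{jj}}\sum_{k<j}\widehat L_{ik}\widehat L_{jk}.
\end{equation}
Finally put $\widehat\Omega=\widehat L\widehat L^T$. Nothing on the right of (\ref{update}) changes at a later stage, so $\widehat\Omega_{ij}=0$ at every fill-in entry. The same completion appears in \citet{R} and \citet{AM}.

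\section{High-dimensional asymptotic properties}\label{sec:asymp}

Let $p=p_n\to\infty$. For each $n$, let ${\bf Y}_1,\dots,{\bf Y}_n\in\mathbb{R}^p$ be i.i.d.\ with mean zero, covariance matrix $\bar\Sigma$ and precision matrix $\bar\Omega$. Let $\bar L$ be the Cholesky factor of $\bar\Omega$. The off-diagonal entries of $\bar\Omega$ vanish outside $E_\sigma$, and the ordering $\sigma$ is arbitrary.

Three graph quantities enter the rates. The first is
$$
a^D_n=\max_j|C_j|\times\max_i|\{j:i\in C_j\}|.
$$
The second, $\tilde a^D_n$, is the largest number of fill-in entries in a column times the largest number in a row. The third records which fill-in entries feed into (\ref{update}). If $(i,j)$ is the $r$th fill-in entry, then $\mathcal F^D_r\subseteq\{1,\dots,r-1\}$ consists of the indices of the fill-in entries $(i,k)$ with $k<j$ and $(j,k)\in E^D_\sigma$, and of the fill-in entries $(j,k)$ with $k<j$ and $(i,k)\in E^D_\sigma$.

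The first two assumptions concern the distribution. Their constants do not depend on $n$.
\begin{itemize}
\item (A1 - Bounded eigenvalues) The eigenvalues of $\bar\Omega$ lie in $[\delta,\delta^{-1}]$ for some $\delta>0$.
\item (A2 - Sub-Gaussianity) For some $c_1>0$, $Ee^{u^T{\bf Y}_1}\le e^{c_1u^Tu}$ for all $u\in\mathbb{R}^p$. Equivalently \citep[Proposition 2.5.2]{V}, there is a $\kappa$ with $\norm{u^T{\bf Y}_1}_{\psi_2}\le\kappa\norm{u}_2$ for all $u$.
\end{itemize}
The third involves the function
\begin{equation}\label{gdef}
g^D(r)=\frac3\delta\Big(2+\sum_{t\in\mathcal F^D_r}g^D(t)\Big),\qquad1\le r\le c,
\end{equation}
and its maximum $\gamma=\max_r g^D(r)$. In particular $g^D(1)=6/\delta$. If there are no fill-in entries, we take $\gamma=0$ and $\tilde a^D_n=1$.
\begin{itemize}
\item (A3 - Growth rate) $s_{CCA}\log p/n\to0$, where
$$
s_{CCA}=\min(a^D_n,|E^D_\sigma|+1)\,\tilde a^D_n\,(1+\gamma)^2.
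$$
\end{itemize}

The following is Theorem 1 of \citet{KRRZ}, with an explicit probability (proof in Supplemental Section A).

\begin{thm}[Convergence rates for CCA]\label{main}
Assume A1--A3. There are constants $K^*,K,K'$, depending only on $\delta$ and $\kappa$, such that for all large $n$, with probability at least $1-4/p\to1$, the estimators exist and satisfy
\begin{enumerate}[(a)]
\item $\displaystyle\norm{\widehat L^D-\bar L}_2\le K^*\sqrt{\frac{\min(a^D_n,|E^D_\sigma|+1)\log p}{n}}$;
\item $\displaystyle\norm{\widehat L-\bar L}_2\le K\sqrt{\frac{s_{CCA}\log p}{n}}$ \ and \ $\displaystyle\norm{\widehat\Omega-\bar\Omega}_2\le K'\sqrt{\frac{s_{CCA}\log p}{n}}$.
\end{enumerate}
For (a), A3 may be weakened to $\min(a^D_n,|E^D_\sigma|+1)\log p/n\to0$.
\end{thm}

\begin{remark}\rm
The proof gives slightly more. In A3 and in all the bounds, the minimum can be replaced by the single parameter
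\begin{equation}\label{mdef}
m=\max_i\sum_{j:\,i\in C_j}|C_j|.
\end{equation}
This is at most twice the minimum, and can be of smaller order. Take the disjoint union of a star with $d^2$ leaves (centre numbered last), a clique on $d$ vertices, and a consecutively numbered path on $d^3$ vertices. Then $m\asymp d^2$, while $a^D_n\asymp|E^D_\sigma|\asymp d^3$.
\end{remark}

\subsection{Comparison with the original proof}

\citet[Supplemental Section A]{KRRZ} prove the two halves of (a) separately. For $|E^D_\sigma|+1$ they adapt \citet{RBLZ}: they pass to correlation matrices, bound the likelihood on a Frobenius sphere, and transform back. For $a^D_n$ they control each block $S_{C_j}$ by a covering argument, carry the bound through a matrix inverse, a square root and a product, and assemble the columns by Cauchy--Schwarz.

We retain their idea of assembling columns, in the form of a Schur-type test, and need none of the other steps. The column bound comes from subtracting (\ref{column}) and its population version. The nonlinear term has a favourable sign and is dropped, which is the usual monotonicity device of convex estimation. It then suffices that $S_{C_j}$ be well conditioned. For this the familiar bound ``dimension times largest entry'' on $S_{C_j}-\bar\Sigma_{C_j}$ \citep[as in][]{BL} is enough, because a clique of size $d$ forces $m\ge d^2/2$.

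The induction in (b), including its constants, is due to \citet{KRRZ}. We run it from one matrix identity, which removes their sequence of intermediate matrices and their separate base case.

\subsection{Comparison with the printed definition of $g^D$}

Recursion (\ref{gdef}) is the one that closes the induction step in \citet[Supplemental Section A]{KRRZ}. Their Section 4 prints instead
$$
g_0(1)=\frac6\delta,\qquad g_0(r)=\frac3\delta\sum_{t\in\mathcal F^D_r}g_0(t)\quad(r\ge2).
$$
Theorem \ref{main}(a) holds under either definition, by the last sentence of the theorem. The next lemma (proof in Supplemental Section B) deals with (b). It plays no part in the proof of Theorem \ref{main}.

\begin{lem}\label{misprint}
Replace $g^D$ by $g_0$ in the definition of $s_{CCA}$.
\begin{enumerate}[(a)]
\item If $g_0$ has no zeros, then $g^D\le\frac32g_0$, so Theorem \ref{main} remains true.
\item There are Gaussian models satisfying A1--A3, on connected graphs of bounded degree in reverse Cuthill--McKee order, for which $\norm{\widehat L-\bar L}_2$ and $\norm{\widehat\Omega-\bar\Omega}_2$ tend to infinity in probability.
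\end{enumerate}
\end{lem}

\newpage
\renewcommand{\theequation}{S.\arabic{equation}}
\setcounter{equation}{0}
\begin{center}
{\large\bf SUPPLEMENTAL MATERIALS}
\end{center}

\section*{Section A: Proof of Theorem 1}

Write $A=\widehat L^D$. By A1, $\delta\le1$ and the singular values of $\bar L$ lie in $[\delta^{1/2},\delta^{-1/2}]$. So do its diagonal entries, which are its eigenvalues.

We begin with two elementary estimates. If each column $M_j$ of a matrix $M$ is supported on a set $B_j$, then Cauchy--Schwarz gives $\norm{M^Tv}_2^2\le\sum_j\norm{M_j}_2^2\sum_{i\in B_j}v_i^2$. Hence
\begin{equation}\label{schur}
\norm{M}_2^2\le\max_i\sum_{j:\,i\in B_j}\norm{M_j}_2^2.
\end{equation}
Next, the parameter $m$ in (\ref{mdef}) satisfies
\begin{equation}\label{count}
\tfrac12\max_j|C_j|^2\le m\le\min(a^D_n,\,2|E^D_\sigma|+1).
\end{equation}
Indeed, if $k$ is the $t$th largest vertex of the clique $C_j$, then $C_k$ contains the $t$ largest. Taking $i=\max C_j$ in (\ref{mdef}) therefore gives $m\ge1+2+\dots+|C_j|$. Bounding the sum in (\ref{mdef}) by its number of terms times its largest term gives $m\le a^D_n$. Finally, each term is at most $2(|C_j|-1)$, plus $1$ when $j=i$, and $\sum_j(|C_j|-1)=|E^D_\sigma|$.

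\medskip\noindent
(a) Put
$$
\epsilon=\frac{\kappa^2}{\delta}\sqrt{\frac{3\log p}{c_0n}},\qquad\eta=\frac{2\sqrt m\,\epsilon}{\delta}.
$$
By (\ref{count}) and the weak form of A3, $\eta\to0$. Each of the $2p^2$ entries of $S-\bar\Sigma$ and $(S-\bar\Sigma)\bar L$ has the form $u^T(S-\bar\Sigma)v$, with non-random $u,v$ of norm at most $\delta^{-1/2}$. By A2, (\ref{bern}) and a union bound, for large $n$ all these entries lie in $[-\epsilon,\epsilon]$ with probability at least $1-4/p$. We work on this event, and the rest of the proof is deterministic.

Fix $j$ and let $C=C_j$. For large $n$, uniformly in $j$, (\ref{count}) gives
$$
\norm{S_C-\bar\Sigma_C}_2\le|C|\epsilon\le\sqrt{2m}\,\epsilon\le\delta/2.
$$
So $\lambda_{\min}(S_C)\ge\delta/2$, and the estimators exist. Let $x$ and $y$ be the $j$th columns of $A$ and $\bar L$, restricted to $C$. The matrix $\bar\Sigma\bar L=(\bar L^T)^{-1}$ is upper triangular with diagonal entries $1/\bar L_{jj}$, so $\bar\Sigma_C\,y=e_1/y_1$. Subtract this from (\ref{column}) and take the inner product with $x-y$:
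$$
(x-y)^TS_C(x-y)=(x-y)^T(\bar\Sigma_C-S_C)y-\frac{(x_1-y_1)^2}{x_1y_1}\le\norm{x-y}_2\sqrt{|C|}\,\epsilon.
$$
The inequality holds because $x_1y_1>0$ and the entries of $(S_C-\bar\Sigma_C)y$ are entries of $(S-\bar\Sigma)\bar L$. Thus $\norm{x-y}_2\le2\sqrt{|C_j|}\,\epsilon/\delta$, and (\ref{schur}) with $B_j=C_j$ gives
\begin{equation}\label{stepone}
\norm{A-\bar L}_2\le\eta.
\end{equation}
By (\ref{count}), this proves (a) with $K^*=2\kappa^2\delta^{-2}\sqrt{6/c_0}$.

\medskip\noindent
(b) By A3 we may assume that $\sqrt{\tilde a^D_n}\,(1+\gamma)\eta\le\sqrt\delta/2$. Since $\tilde a^D_n\ge1$, (\ref{stepone}) then gives $A_{jj}\ge\sqrt\delta/2$. From $MM^T-\bar\Omega=(M-\bar L)M^T+\bar L(M-\bar L)^T$ we also have
\begin{equation}\label{square}
\norm{MM^T-\bar\Omega}_2\le3\delta^{-1/2}\norm{M-\bar L}_2\quad\text{whenever }\norm{M-\bar L}_2\le1.
\end{equation}

The matrix $H=\widehat L-A$ is supported on the fill-in entries. We show by induction on $r$ that $|H_{ij}|\le g^D(r)\eta$ at the $r$th fill-in entry $(i,j)$. Since $\widehat\Omega=AA^T+HA^T+\widehat LH^T$ and $\widehat\Omega_{ij}=0=\bar\Omega_{ij}$,
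$$
-A_{jj}H_{ij}=(AA^T-\bar\Omega)_{ij}+\sum_{k<j}\big(A_{jk}H_{ik}+\widehat L_{ik}H_{jk}\big).
$$
Each non-zero product in the sum contains an entry of $H$ whose index lies in $\mathcal F^D_r$, and no index occurs twice. The other factor, $A_{jk}$ or $\widehat L_{ik}$, sits at a position before $(i,j)$. By (\ref{stepone}) and the induction hypothesis, its modulus is at most $\delta^{-1/2}+(1+\gamma)\eta\le\frac32\delta^{-1/2}$. Using (\ref{square}) for the first term, we get
$$
|H_{ij}|\le\frac2{\sqrt\delta}\Big(\frac{3\eta}{\sqrt\delta}+\frac3{2\sqrt\delta}\sum_{t\in\mathcal F^D_r}g^D(t)\eta\Big)=g^D(r)\eta,
$$
which completes the induction. Now (\ref{schur}) gives $\norm{H}_2\le\sqrt{\tilde a^D_n}\,\gamma\eta$, and so
$$
\norm{\widehat L-\bar L}_2\le\sqrt{\tilde a^D_n}\,(1+\gamma)\eta\le K^*\sqrt{\frac{s_{CCA}\log p}{n}}.
$$
Applying (\ref{square}) to $M=\widehat L$ finishes the proof, with $K=K^*$ and $K'=3K^*/\sqrt\delta$.\hfill$\Box$

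\section*{Section B: Proof of Lemma 1}

(a) Put $b=3/\delta\ge3$. We show by induction that $g^D(r)+3\le\frac32g_0(r)$. For $r=1$ this reads $2b+3\le3b$. For $r\ge2$ the set $\mathcal F^D_r$ is non-empty, since $g_0(r)\ne0$. Hence
$$
g^D(r)+3\le3b+b\sum_{t\in\mathcal F^D_r}g^D(t)\le b\sum_{t\in\mathcal F^D_r}\big(g^D(t)+3\big)\le\tfrac32g_0(r).
$$

\medskip\noindent
(b) {\it The graph.} Let $n\ge10$ and $p=n+4$. Label the vertices, in order, by $-3,-2,\dots,n$, and index all matrices by these labels. The edges are
\begin{itemize}
\item the $4$-cycle $(-3,-2),(-2,0),(0,-1),(-1,-3)$;
\item the pairs $(0,1)$, $(1,2)$ and $(n-1,n)$;
\item all pairs in $\{1,\dots,n\}$ that differ by $2$, $3$ or $4$.
\end{itemize}
This numbering reverses a Cuthill--McKee ordering started at $n$. Indeed, the neighbours $n-1,\dots,n-4$ of $n$ have degrees $4,4,5,6$, and breadth-first search then meets the other vertices in decreasing order.

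The first fill-in entry is $(-1,-2)$, and the $r$th is $(r+1,r)$ for $2\le r\le n-2$. Thus $a^D_n=25$, $\tilde a^D_n=1$, $\mathcal F^D_2=\emptyset$, and $\mathcal F^D_r=\{r-1\}$ for $r\ge3$. It follows that $g_0(r)=0$ for $r\ge2$. So $s_{CCA}$, computed with $g_0$, is bounded and A3 holds.

\smallskip\noindent
{\it The model.} Let $T_{j+2,j}=1$ for $1\le j\le n-2$, let all other entries of $T$ be zero, and put $L_0=(I+\frac23T)^2$. Then $L_0$ has unit diagonal, $(L_0)_{j+2,j}=4/3$ for $1\le j\le n-2$, and singular values in $[1/9,25/9]$. The off-diagonal entries of $L_0L_0^T$ are non-negative and vanish outside $E_\sigma$. Obtain $\bar\Omega$ from $L_0L_0^T$ by adding a positive multiple of the adjacency matrix, so small that A1 holds with $\delta=1/100$ and $\norm{\bar L-L_0}_2\le1/n$. The graph of $\bar\Omega$ is then exactly $G_\sigma$. Take the observations to be Gaussian, so that A2 holds.

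Write $A=\widehat L^D$. By Theorem \ref{main}(a), $\norm{A-L_0}_2\to0$ in probability. Also $\bar\Sigma_{22}\le100$. Hence the event
$$
\mathcal B=\Big\{\frac{A_{j+1,j-1}}{A_{jj}}\ge\frac54\text{ for }2\le j\le n-2,\quad A_{11}\ge\frac{\bar L_{11}}2,\quad S_{22}\le200\Big\}
$$
has probability tending to one.

\smallskip\noindent
{\it Growth of the error.} Put $z_j=\widehat L_{j+1,j}$. Then $z_1=A_{21}$, and (\ref{update}) reads
$$
z_j=-\frac1{A_{jj}}\Big(A_{j+1,j-1}\,z_{j-1}+\sum_{1\le k\le j-2}A_{j+1,k}A_{jk}\Big),\qquad2\le j\le n-2.
$$
Let $\mathcal G$ be the $\sigma$-field generated by $A_{11},A_{31},A_{41},A_{51}$ and the observations on the variables $2,\dots,n$. The event $\mathcal B$ and all coefficients of this recursion are $\mathcal G$-measurable. So $z_{n-2}=\alpha A_{21}+\beta$ with $\mathcal G$-measurable $\alpha$ and $\beta$, and $|\alpha|\ge(5/4)^{n-3}$ on $\mathcal B$.

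The vector $\bar L^T{\bf Y}_k$ is standard normal. Therefore, given the observations on $2,\dots,n$, those on variable $1$ follow a normal linear model with regressors $2,\dots,5$ and error variance $\bar L_{11}^{-2}$. Its least squares coefficients are $-A_{k1}/A_{11}$ for $2\le k\le5$. Conditionally, they are jointly normal with precision matrix $n\bar L_{11}^2S_{\{2,3,4,5\}}$, and independent of the residual sum of squares $n/A_{11}^2$. Given $\mathcal G$, the entry $A_{21}$ is thus normal with variance $A_{11}^2/(n\bar L_{11}^2S_{22})$, which is at least $1/(800n)$ on $\mathcal B$. Bounding the normal density by its maximum, we obtain for every fixed $t>0$
$$
P(|z_{n-2}|\le t)\le P(\mathcal B^c)+t\sqrt{800n}\,(4/5)^{n-3}\to0.
$$
Hence $\norm{\widehat L}_2$ and $\norm{\widehat\Omega}_2=\norm{\widehat L}_2^2$ tend to infinity in probability, while $\norm{\bar L}_2$ and $\norm{\bar\Omega}_2$ stay bounded.\hfill$\Box$

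\end{document}
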